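# Zero-Wait Wireless Federated Learning under Heavy-Tailed Interference: Echoes, a Critical Tail Index, and a Remedy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that communication latency amplifies the interference in zero-wait federated learning exactly when the interference is heavy-tailed enough, and that the critical tail index is 3/2. Consider quadratic local losses whose Hessians are not all equal, a constant learning rate $\eta$, a latency of $D$ rounds, channel fading, and $\alpha$-stable interference. The steady-state fluctuation of the model has order $\eta^{1-1/\alpha}$ at every latency if $\alpha>3/2$. For large $\eta D$, it is multiplied by $(\log \eta D)^{2/3}$ if $\alpha=3/2$ and by $(\eta D)^{3/\alpha-2}$ if $\alpha<3/2$. The cause is that each interference spike keeps returning through the delayed gradient correction. We then spread each correction over several rounds and determine the resulting fluctuation up to constants. For $\alpha<3/2$, a window of order $\eta^{-1}(\eta D)^{3/2-\alpha}$ removes the amplification, and no linear correction filter can do so with a window of smaller order.

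## I. Introduction

### A. Motivation

Yang, Chen, and Quek [1] proposed a federated learning (FL) system that needs no edge server. User equipments (UEs) transmit analog gradients simultaneously, and an access point (AP) rebroadcasts their superposition, including the fading and the $\alpha$-stable interference. In the *zero-wait* version, the UEs keep computing while this exchange is in flight. Each UE uses its own gradient provisionally, and swaps it for the broadcast when that arrives $D$ rounds later.

In the convergence bounds of [1, Thm. 2, Cor. 1], the term contributed by the interference does not involve $D$. However, the swap creates a feedback loop. An interference spike displaces all UEs equally, but UEs with different curvatures react with different gradients. The swap undoes these differences $D$ rounds later, which displaces the UEs again. One spike thus produces a train of echoes, and we ask:

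**Question-1:** *Does latency amplify the interference in zero-wait training, and for which tail indices?*

Where it does, a remedy should leave the AP passive and the UEs busy. This suggests a second question:

**Question-2:** *Can the UEs remove the amplification by applying their corrections gradually, and how gradual must they be?*

### B. Main Contributions

We answer both questions for strongly convex quadratic losses, in any dimension and for any number of UEs. The Hessians need not commute.

- We determine the noise floor of zero-wait training up to constants that are uniform in the latency and the learning rate (Theorem 1). Whenever two Hessians differ, the floor is bounded in $D$ if and only if $\alpha>3/2$.
- We give a smoothed algorithm that costs one extra vector per UE, and determine its noise floor for every window length (Theorem 2).
- We prove a matching converse for linear correction filters, including those with negative taps (Theorem 3). It identifies the order of the shortest window that removes the amplification (Corollary 1).

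### C. Outline

Section II reviews earlier work and Section III sets up the model. Sections IV and V answer Question-1 and Question-2. Section VI interprets the results, Section VII concludes, and the Appendix holds the longer proofs.

Bold letters denote stacked vectors $\mathbf x=(x^1,\dots,x^N)$ with $x^n\in\mathbb R^d$, under the inner product $\langle\mathbf x,\mathbf y\rangle=\frac1N\sum_n\langle x^n,y^n\rangle$. The map $Jv=(v,\dots,v)$ copies a vector, and its adjoint $J^*$ averages. The operator $P=I-JJ^*$ projects onto the subspace $\mathcal V$ of stacks with zero average. Matrices carry the operator norm.

## II. Related Works

*1) Analog training under heavy tails:* Analog gradient descent over fading channels was analyzed in [3]. The error order $k^{1/\alpha-1}$ under stable interference appears in [4]. Later work treats adaptive step sizes [5], variance reduction [6], and general stochastic approximation [7]. Sun et al. [8] combine staleness with heavy-tailed gradient noise. They give convergence guarantees for clipped, server-based asynchronous methods, which do not use the swap studied here.

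*2) Delayed gradient correction:* The swap is the delayed gradient averaging of Zhu et al. [2]. Other ways of overlapping computation with communication appear in [9]–[11]. The closest work to ours is [1], which gives upper bounds for a decaying learning rate. It assumes bounded second moments of the gradients and a finite $\alpha$-th moment of the interference. Neither holds in our model when $\alpha<2$, so we use moments of order $p<\alpha$. We know of no earlier two-sided characterization of the joint effect of latency and tail index, nor of a critical index for this algorithm.

*3) Systems with long delays:* The view of a long delay loop as a diffusion, with round trips playing the role of time, goes back to work such as [12]. Exit times of linear delay equations with power-law noise are studied, for a fixed delay, in [13]. Placing a low-pass filter inside a delay loop is classical in repetitive control [14]; our contribution there is the sharp window length. Our upper bound borrows the weighted Fourier estimates used for finite difference schemes [15], and our lower bound uses an inequality of Hardy–Littlewood–Paley type.

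## III. System Model

There are $N\ge2$ UEs, and UE $n$ holds the loss

$$f_n(w)=\tfrac12(w-w_n^*)^{\mathsf T}H_n(w-w_n^*),\qquad w\in\mathbb R^d .$$

Let $w^*$ minimize $\sum_nf_n$, and put $H=\operatorname{diag}(H_1,\dots,H_N)$. All UEs start from the same deterministic point. In round $k\ge0$, UE $n$ transmits $g_k^n=\nabla f_n(w_k^n)$. After $D\ge1$ rounds, every UE receives

$$\tilde g_k=\frac1N\sum_{n=1}^Nh_{n,k}\,g_k^n+\xi_k. \tag{1}$$

Gradients and broadcasts with a negative index are zero.

**Assumption 1.** *The Hessians satisfy $0\prec\mu I\preceq H_n\preceq\lambda I$, and $0<\eta\le\eta_0$ for a fixed $\eta_0<1/\lambda$.*

**Assumption 2.** *The gains $h_{n,k}$ are i.i.d. with mean one and variance $\sigma^2<\infty$. Independently of them, the $\xi_k$ are i.i.d. symmetric $\alpha$-stable vectors, with $1<\alpha\le2$, that are not supported on a hyperplane.*

Interference with i.i.d. stable entries, as in [1], satisfies Assumption 2. Fix $p\in[1,\alpha)$, write $\bar w_k=J^*\mathbf w_k$, and set

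$$\mathcal E_k=\big(\mathbb E\|\mathbf w_k-\mathbb E\mathbf w_k\|^p\big)^{1/p},\qquad \bar{\mathcal E}_k=\big(\mathbb E\|\bar w_k-\mathbb E\bar w_k\|^p\big)^{1/p}.$$

Positive constants $c,C$ may change from line to line. They may depend on the losses, $p$, $\eta_0$, and the laws in Assumption 2. They never depend on $D$, $\eta$, or the correction filter introduced in Section V. We write $A\asymp A'$ when $cA'\le A\le CA'$.

**Definition 1.** *The noise floor has order $\Phi$, written $\mathcal E\asymp\Phi$, if*

$$c\,\Phi\le\liminf_k\bar{\mathcal E}_k\le\limsup_k\mathcal E_k\le C\,\Phi .$$

Thus the lower bounds hold even for the averaged model, and the upper bounds hold even for the local models.

## IV. Noise Floor of Zero-Wait Training: Vanilla Version

### A. Design

We study the form of the algorithm in which the UEs upload in every computing round [1, Sec. V-C]:

$$w_{k+1}^n=w_k^n-\eta g_k^n-\eta\,(\tilde g_{k-D}-g_{k-D}^n). \tag{2}$$

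Each round has one local step; Remark 3 covers several. With $\Delta_k\mathbf x=\frac1N\sum_n(h_{n,k}-1)x^n$, the stacked correction is

$$J\tilde g_k-\mathbf g_k=-P\mathbf g_k+J(\xi_k+\Delta_k\mathbf g_k). \tag{3}$$

### B. Analysis

*1) Response to one spike:* Define linear maps $r_k$ as follows. In the absence of fading, adding $v$ to $\xi_0$ changes $\mathbf w_k$ by $-r_kv$. Note that $r_k=0$ for $k\le D$. Put

$$G(z)=\sum_kr_kz^{-k},\qquad s=\frac{z-1}{\eta},\qquad R=(sI+H)^{-1},\qquad\zeta=z^{-D}.$$

**Lemma 1.** *Let $Y$ be the restriction of $\zeta PHR$ to $\mathcal V$. Then $Y=\zeta(I-sPR)$ on $\mathcal V$, and for large $|z|$,*

$$G=\zeta RJ-s\zeta^2R\,(I-Y)^{-1}PRJ. \tag{4}$$

*Proof:* By (2) and (3), $(sI+H-\zeta PH)G=\zeta J$. The matrix on the left equals $(I-\zeta PHR)R^{-1}$, so

$$G=\zeta R\big[J+(I-Y)^{-1}\zeta PHRJ\big].$$

Both claims follow from $HR=I-sR$ and $PJ=0$. ∎

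The first term of (4) is the direct response, and expanding $(I-Y)^{-1}$ gives the echoes. They vanish when all Hessians are equal, because then $PRJ=0$.

*2) The critical tail index:* Define

$$\Psi(x)=\begin{cases}1,&3/2<\alpha\le2,\\ \log(1+x),&\alpha=3/2,\\ x^{3-2\alpha},&1<\alpha<3/2.\end{cases}$$

**Theorem 1.** *There is $c_0>0$, depending only on the Hessians, $\alpha$, and $\eta_0$, such that the following holds for every $D\ge1$ whenever $\eta\sigma^2\le c_0$. If the Hessians are not all equal, then (2) satisfies*

$$\mathcal E\asymp\eta^{1-1/\alpha}\big(1+\Psi(\eta D)\big)^{1/\alpha}. \tag{5}$$

*If they are all equal, then $\mathcal E\asymp\eta^{1-1/\alpha}$.*

*Proof:* Take $W=1$ in Theorem 2 below, so that $1/\eta\le\ell\le(1+\eta_0)/\eta$. ∎

**Remark 1.** *Lemma 2 below bounds the bias uniformly in $D$. At fixed $\eta$ and with unequal Hessians, the steady-state error $\mathbb E\|\bar w_k-w^*\|$ therefore also has order $1$, $(\log D)^{2/3}$, or $D^{3/\alpha-2}$ in the three regimes.*

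**Remark 2.** *For a planar Poisson field of interferers, $\alpha$ is four divided by the power path-loss exponent [16]. The critical index corresponds to the exponent $8/3$. Every exponent strictly between $8/3$ and $4$ lies in the polynomial regime.*

**Remark 3.** *Suppose each UE takes $M$ gradient steps per round and uploads the sum of its gradients. Then (2) holds with $H_n$ replaced by $H_n'=\eta^{-1}(I-(I-\eta H_n)^M)$. These matrices satisfy $0\prec\eta H_n'\prec I$, and they coincide only if the $H_n$ do. For fixed $\eta$ and $M$ and small enough $\sigma$, the dependence on $D$ is thus unchanged.*

## V. Noise Floor of Zero-Wait Training: Smoothed Version

### A. Design

We now let the UEs apply each correction in installments:

$$w_{k+1}^n=w_k^n-\eta g_k^n-\eta\sum_{t\ge0}\beta_t\,(\tilde g_{k-D-t}-g_{k-D-t}^n). \tag{6}$$

**Definition 2.** *A real sequence $(\beta_t)_{t\ge0}$ is a correction filter with window $W\ge1$ if*

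$$\sum_t\beta_t=1\qquad\text{and}\qquad\sum_t|\beta_t|(1+t/W)^2\le5 .$$

The first condition says that every local gradient is eventually replaced in full. The constant 5 is a normalization that admits the geometric filter $\beta_t=W^{-1}(1-1/W)^t$. Algorithm 1 implements this filter, and it reduces to (2) when $W=1$.

> **Algorithm 1: Smoothed Zero-Wait Training**
>
> UE $n$ keeps a backlog $b^n$, initially zero. In round $k$ it performs the following steps.
> 1. Compute and transmit $g_k^n$.
> 2. Set $b^n\leftarrow b^n+\tilde g_{k-D}-g_{k-D}^n$.
> 3. Set $w_{k+1}^n=w_k^n-\eta\,(g_k^n+b^n/W)$.
> 4. Set $b^n\leftarrow(1-1/W)\,b^n$.

### B. Analysis

From now on $\zeta=z^{-D}\phi(z)$, where $\phi(z)=\sum_t\beta_tz^{-t}$. With this choice, Lemma 1 and its proof apply to (6). Let $B$ be the restriction of $PH^{-1}$ to $\mathcal V$, which is symmetric with spectrum in $[1/\lambda,1/\mu]$. Table I collects the remaining notation.

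**Table I: Notation for the analysis**

| Symbol | Definition | Role |
|---|---|---|
| $\ell$ | $W+1/\eta$ | Width of the direct response |
| $\kappa$ | $1/(\eta\ell)$, or $0$ if all Hessians are equal | Strength of the echoes |
| $T$ | $(D+\sum_tt\beta_t)I+B/\eta$ | Round-trip operator |
| $\tau_1,\dots,\tau_L$ | Distinct eigenvalues of $T$ | Echo periods |
| $\Lambda$ | $D+\ell$ | Order of a round trip |
| $j_*$ | $1+\lceil\Lambda^2/\ell^2\rceil$ | Number of distinct echoes |
| $\langle k\rangle_{j,l}$ | $1+\lvert k-j\tau_l\rvert/(\ell\sqrt j)$ | Scaled distance to an echo |

The first lemma of this section controls the bias, and the second locates the echoes. Let $\mathbf g_*=(\nabla f_n(w^*))_n\in\mathcal V$.

**Lemma 2.** *Under Algorithm 1, $G$ has no pole in $|z|\ge1$. Moreover, $\mathbb E\mathbf w_k$ and $\mathbb E\mathbf g_k$ converge to limits that satisfy $\|\mathbf w_\infty-Jw^*\|\le\|\mathbf g_*\|/\mu$ and $\|\mathbf g_\infty\|\le\|\mathbf g_*\|$.*

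*Proof:* The proof is in Appendix A. ∎

**Lemma 3.** *Under Algorithm 1, there are a constant $\varepsilon\in(0,1]$ and a decomposition $r_k=\sum_{j\ge1}\sum_{l\le L}r_k^{j,l}$, $k\in\mathbb Z$, such that*

$$\sum_k\langle k\rangle_{j,l}^2\|r_k^{j,l}\|^2\le\frac C\ell\,a_j\,e^{-\varepsilon j/j_*},\qquad a_j=j^{-3/2}\big(e^{-j}+\kappa^2e^{-\varepsilon j/j_*}\big). \tag{7}$$

*Here $C$ and $\varepsilon$ depend only on the Hessians and $\eta_0$.*

*Proof:* The proof is in Appendix B. ∎

**Theorem 2.** *There is $c_0>0$, depending only on the Hessians, $\alpha$, and $\eta_0$, such that for all $D,W\ge1$ with $\sigma^2\le c_0\ell$, Algorithm 1 satisfies*

$$\mathcal E\asymp\Phi:=\ell^{1/\alpha-1}\big(1+\kappa^\alpha\,\Psi(D/\ell)\big)^{1/\alpha}. \tag{8}$$

*Proof:* Appendix C proves the upper bound. The lower bound is a case of the next theorem. ∎

**Theorem 3.** *Consider any correction filter with window $W$, and suppose that it is nonnegative or that $D\ge2W$. Then, for every $\sigma$, the iteration (6) satisfies $\liminf_k\bar{\mathcal E}_k\ge c\,\Phi$.*

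*Proof:* The proof is in Appendix D. ∎

**Remark 4.** *The choice $W=D$ gives $\mathcal E\asymp(D+1/\eta)^{1/\alpha-1}$. The noise floor then decreases with the latency for every tail index.*

### C. Special Case: The Shortest Sufficient Window

**Corollary 1.** *Let $\alpha\le3/2$ and $\eta\sigma^2\le c_0$, and suppose the Hessians are not all equal. Algorithm 1 with*

$$W=1+\eta^{-1}\sqrt{\Psi(\eta D)}$$

*satisfies $\limsup_k\mathcal E_k\le C\eta^{1-1/\alpha}$ at every latency. Conversely, if any correction filter with window $W$ achieves $\liminf_k\bar{\mathcal E}_k\le A\eta^{1-1/\alpha}$, then*

$$1+\eta W\ge c_A\sqrt{\Psi(\eta D)},$$

*where the constant $c_A>0$ may also depend on $A$.*

*Proof:* With $x=1+\eta W$, we have

$$\Phi^\alpha/\eta^{\alpha-1}=x^{1-\alpha}+x^{1-2\alpha}\Psi(\eta D/x).$$

The first term is at most one. The second equals $x^{-2}\Psi(\eta D)$ for $\alpha<3/2$, and differs from it by at most $x^{-2}\log x\le1$ for $\alpha=3/2$. Theorem 2 now gives the first claim, and Theorem 3 gives the converse when $D\ge2W$. When $D<2W$, the converse follows from $\Psi(\eta D)\le1+\eta D\le 2x$. ∎

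For $\eta D\ge1$, this window adds at most $\sqrt{D/\eta}$ rounds to the mean lag of a correction. That is a fraction $(\eta D)^{-1/2}$ of the latency already present.

## VI. Discussions

*1) Where 3/2 comes from:* The following picture is only an explanation, and the proofs do not use it. Take $N=2$, $d=1$, $W=1$, and fixed $\eta$, and write $R_n=1/(s+H_n)$. The echo part of $J^*G$ is

$$-s\Big(\frac{R_1-R_2}{2}\Big)^2\sum_{j\ge2}z^{-jD}\Big(\frac{H_1R_1+H_2R_2}{2}\Big)^{j-2}.$$

The last bracket is the generating function of a probability distribution, so its $j$-th power describes a bump of width $\sqrt j$ and height $1/\sqrt j$. The factor $s$ differentiates the bump, which lowers the height to $1/j$. Stable noise adds in $\alpha$-th powers, so echo $j$ contributes $j^{1/2-\alpha}$.

The echoes stay apart until their width reaches their spacing $D$, after which their positive and negative lobes cancel. The total is $\sum_{j\le D^2}j^{1/2-\alpha}$, which has order $\Psi(D)$.

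*2) Scope:* The results concern quadratic losses, exact local gradients, a constant learning rate, and linear processing of the broadcast. Quadratics are smooth and strongly convex, so the lower bounds constrain any guarantee for that class. We do not prove upper bounds for the whole class. Nothing here contradicts an asymptotic rate for $\eta_k\to0$ at fixed $D$, where eventually $\eta_kD\ll1$. Nonlinear receivers, such as clipping, fall outside Theorem 3.

## VII. Conclusion

When the UEs' curvatures differ, the gradient swap of zero-wait training makes each interference spike echo for about $(\eta D)^2$ round trips. These echoes cost only a constant factor when $\alpha>3/2$, and they raise the noise floor without bound otherwise. A short geometric backlog at the UEs removes the effect, with a window of optimal order among linear filters. Whether the critical index remains 3/2 for general nonquadratic losses is open.

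## Appendix

### A. Proof of Lemma 2

For $|z|\ge1$, the inequality $|1+\eta s|\ge1$ gives $2\operatorname{Re}s\ge-\eta|s|^2$. Every eigenvalue $x$ of $H$ therefore satisfies

$$|s+x|^2\ge x^2+(1-\eta_0\lambda)|s|^2. \tag{9}$$

Since $|\zeta|\le1$, we get $\|Y\|<1$ for $|z|\ge1$, $z\ne1$. Near $z=1$,

$$I-Y=(z-1)T+O(|z-1|^2),\qquad T=(D+W-1)I+B/\eta\succ0 .$$

So the only pole of the rational function $(I-Y)^{-1}$ in $|z|\ge1$ is a simple one at $z=1$. The factor $s$ in (4) cancels it.

The mean follows the noise-free recursion. Let $\hat{\mathbf x}$ and $\hat{\mathbf g}$ be the $z$-transforms of $\mathbf x_k=\mathbb E\mathbf w_k-Jw^*$ and $\mathbb E\mathbf g_k=H\mathbf x_k+\mathbf g_*$. Then

$$s\hat{\mathbf x}=z\mathbf x_0/\eta-(I-\zeta P)\hat{\mathbf g}, \tag{10}$$

or equivalently

$$(sI+H-\zeta PH)\hat{\mathbf x}=\frac{z\mathbf x_0}{\eta}-\frac{z(1-\zeta)}{z-1}\,\mathbf g_* .$$

The right side has no pole at $z=1$, and the matrix on the left has inverse $R[I+(I-Y)^{-1}\zeta PHR]$. Hence $\hat{\mathbf x}$ has no pole in $|z|\ge1$ except possibly a simple one at $z=1$, and $\mathbf x_k$ converges.

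Apply $J^*$ and $P$ to (10), use $P\mathbf x_0=0$, and let $z\to1$. This gives $J^*\mathbf g_\infty=0$ and $P\mathbf x_\infty=-\eta(D+W-1)\mathbf g_\infty$. Since $H\mathbf x_\infty=\mathbf g_\infty-\mathbf g_*\in\mathcal V$,

$$0\le\langle H\mathbf x_\infty,\mathbf x_\infty\rangle=\eta(D+W-1)\langle\mathbf g_*-\mathbf g_\infty,\mathbf g_\infty\rangle .$$

It follows that $\|\mathbf g_\infty\|^2+\|H\mathbf x_\infty\|^2\le\|\mathbf g_*\|^2$, which yields both bounds. ∎

### B. Proof of Lemma 3

By Lemma 2, the $r_k$ are the Fourier coefficients of $G$ on $z=e^{\mathrm i\omega}$, $|\omega|\le\pi$. Primes denote derivatives in $\omega$, and $y=\ell|\omega|$. We will use

$$|s|\le|\omega|/\eta\le y,\qquad|\tau_l-D|\le C\ell,\qquad\tau_l\ge c\Lambda,\qquad j_*\asymp\Lambda^2/\ell^2 .$$

We split $G$ into periodic Lipschitz pieces $G_{j,l}$, with coefficients $r_k^{j,l}$, and put $\tilde G_{j,l}=e^{\mathrm ij\tau_l\omega}G_{j,l}$. Parseval's identity, applied to $G_{j,l}$ and to $G_{j,l}'+\mathrm ij\tau_lG_{j,l}$, bounds the left side of (7) by a constant times

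$$\mathcal N_{j,l}=\int_{-\pi}^{\pi}\Big(\|\tilde G_{j,l}\|^2+\frac{\|\tilde G_{j,l}'\|^2}{\ell^2j}\Big)d\omega .$$

*Step 1: The direct response.* Here $\phi=z/(1+W(z-1))$, so $|\zeta|^{-2}=1+W(W-1)|z-1|^2$. Together with (9) and $|z-1|\ge2|\omega|/\pi$, this gives a constant $c_1>0$ such that

$$\|\zeta HR\|\le\rho:=(1+c_1y^2)^{-1/2}.$$

Define

$$U_l=e^{\mathrm i\tau_l\omega}\zeta R=e^{\mathrm i(\tau_l-D+1)\omega}\,(1+W(z-1))^{-1}R .$$

Differentiating any of the three factors costs at most a factor $C\ell$. Hence

$$\|U_l^{(m)}\|\le C\ell^m\rho,\qquad m=0,1,2. \tag{11}$$

Set $G_{1,1}=\zeta RJ$ and $G_{1,l}=0$ for $l>1$. Then $\mathcal N_{1,1}\le C\int\rho^2d\omega\le C/\ell$. If all Hessians are equal, there are no other terms and we are done. Assume from now on that $\kappa=1/(\eta\ell)$.

*Step 2: Separating the periods.* The operator $PR$ on $\mathcal V$ is an analytic function of $s$ alone near $s=0$, where it equals $B$. Let $\Pi_l^\circ(s)$ be its Riesz projections for small disjoint circles around the distinct eigenvalues of $B$ [17, Ch. II]. They are analytic on a neighborhood of a fixed disc $|s|\le s_0\le1$. They sum to $I$ and commute with $Y$, and $\Pi_l^\circ(0)$ projects onto the $\tau_l$-eigenspace of $T$.

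Let $\chi$ equal $1$ on $[0,\frac12]$, equal $0$ on $[1,\infty)$, and be linear in between. Define $\Pi_l(\omega)=\Pi_l^\circ(\chi(y/s_0)\,s)$. Then

$$\sum_l\Pi_l=I,\qquad\|\Pi_l\|\le C,\qquad\|\Pi_l'\|\le C\ell,$$

and $\Pi_l$ commutes with $Y$ when $y\le s_0/2$.

Put $Z_l=e^{\mathrm i\tau_l\omega}Y=PHU_l|_{\mathcal V}$, so that $\|Z_l\|\le\rho$. We claim that for all $j\ge0$,

$$\|(Z_l^j\Pi_l)'\|\le C\ell\,\big(1+j\min\{1,y\}\big)\rho^j. \tag{12}$$

The derivative equals

$$Z_l^j\Pi_l'+\sum_{m=0}^{j-1}Z_l^mZ_l'Z_l^{j-1-m}\Pi_l .$$

By (11), each term has norm at most $C\ell\rho^j$, which proves (12) for $y>s_0/2$. For $y\le s_0/2$, move $\Pi_l$ next to $Z_l'$. Since $Z_l'(0)=\mathrm i(\tau_lI-T)$, the product $Z_l'\Pi_l$ vanishes at $\omega=0$. Its Lipschitz constant is at most $C\ell^2$, so $\|Z_l'\Pi_l\|\le C\ell y$. As $\rho\ge c$ in this range, (12) follows.

*Step 3: Early echoes.* For $\omega\ne0$, the second term of (4) is $\sum_{j\ge2}\sum_lF_{j,l}$, where $F_{j,l}=-s\zeta^2RY^{j-2}\Pi_lPRJ$. We have

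$$\tilde F_{j,l}:=e^{\mathrm ij\tau_l\omega}F_{j,l}=-s\,U_lZ_l^{j-2}\Pi_lPU_lJ .$$

Since $|s|\le\kappa y$ and $|s'|=\kappa\ell$, the bounds (11) and (12) give

$$\|\tilde F_{j,l}\|\le C\kappa y\rho^j,\qquad\|\tilde F_{j,l}'\|\le C\kappa\ell\,\big(1+y+jy\min\{1,y\}\big)\rho^j. \tag{13}$$

For $j\ge2$, we have $\rho^{2j}\le e^{-cjy^2}$ on $y\le1$ and $\rho^{2j}\le Ce^{-cj}y^{-4}$ on $y\ge1$. Therefore

$$\int_0^\infty\rho^{2j}dy\le\frac C{j^{1/2}},\qquad\int_0^\infty y^2\rho^{2j}dy\le\frac C{j^{3/2}},\qquad\int_0^\infty y^2\min\{1,y^2\}\rho^{2j}dy\le\frac C{j^{5/2}} .$$

For $2\le j\le j_*$, set $G_{j,l}=F_{j,l}$. Then $\mathcal N_{j,l}\le C\kappa^2\ell^{-1}j^{-3/2}$, which is (7) in this range.

*Step 4: Late echoes.* Let $\psi(\omega)=\chi(\Lambda|\omega|/\delta)$, where the constant $\delta\le1$ is fixed in Step 5. For $j>j_*$, set $G_{j,l}=(1-\psi)F_{j,l}$. On the support of $1-\psi$ we have $y\ge\delta/(2\sqrt{j_*})$, and thus

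$$\rho^j\le e^{-cj/j_*}\rho^{\lceil j/2\rceil}.$$

Also $|\psi'|\le C\Lambda\le C\ell\sqrt j$ and $\lceil j/2\rceil\ge2$. The estimates of Step 3 now give

$$\mathcal N_{j,l}\le C\kappa^2\ell^{-1}j^{-3/2}e^{-2\varepsilon j/j_*}$$

for a constant $\varepsilon\in(0,1]$.

*Step 5: The remainder.* What is left of $G$ is

$$-\psi\,\zeta^2RY^{j_*-1}SPRJ,\qquad S=s(I-Y)^{-1}.$$

As a function of complex $\omega$, $Y$ is analytic and bounded by $C$ on a disc $|\omega|\le c/\Lambda$. On a smaller disc, Cauchy's estimates give $I-Y=\mathrm i\omega\,(T+O(\Lambda^2|\omega|))$. Since $T\succeq c\Lambda I$, we can fix $\delta$ so that $S$ is analytic with $\|S\|\le C/(\eta\Lambda)$ on $|\omega|\le2\delta/\Lambda$. Then $\|S'\|\le C/\eta$ on the support of $\psi$.

Insert $\sum_l\Pi_l$ before $S$, and add the $l$-th piece to $G_{j_*+1,l}$. After multiplication by $e^{\mathrm i(j_*+1)\tau_l\omega}$, that piece is

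$$-\psi\,U_lZ_l^{j_*-1}\Pi_lSPU_lJ .$$

Its norm is at most $C/(\eta\Lambda)$. Its derivative is at most $C/\eta$, because the bound (12) is $O(\Lambda)$ on the support of $\psi$. That support has length $O(1/\Lambda)$, so the piece contributes at most

$$C\eta^{-2}\Lambda^{-3}\le C\kappa^2\ell^{-1}j_*^{-3/2}$$

to $\mathcal N_{j_*+1,l}$.

The pieces sum to $G$ for $\omega\neq0$, and their $L^2$ norms are summable. Their Fourier coefficients therefore sum to $r_k$. ∎

### C. Proof of the Upper Bound in Theorem 2

We start with two facts that hold for every filter. First, by (3) and linearity, $\mathbf e_k=\mathbf w_k-\mathbb E\mathbf w_k$ satisfies

$$\mathbf e_k=-\sum_{0\le t<k}r_{k-t}\big(\xi_t+\Delta_t(\mathbb E\mathbf g_t+H\mathbf e_t)\big). \tag{14}$$

Second, for deterministic linear maps $M_t$ into a fixed finite-dimensional space,

$$\Big(\mathbb E\Big\|\sum_tM_t\xi_t\Big\|^p\Big)^{1/p}\asymp\Big(\sum_t\|M_t\|^\alpha\Big)^{1/\alpha}. \tag{15}$$

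Indeed, $\langle v,\xi_t\rangle$ is symmetric stable with scale $\asymp\|v\|$, and the $\alpha$-th powers of the scales add over independent summands. Applying this to each coordinate gives (15).

*Step 1: A norm for echo trains.* Let $\gamma=1/\alpha<1$. For a nonnegative sequence $q$ on $\mathbb Z$, let $\|q\|_\star$ be the infimum of the numbers $A$ with the following property: there are nonnegative sequences $q^{j,l}$ such that

$$q\le\sum_{j,l}q^{j,l}\qquad\text{and}\qquad\sum_k\langle k\rangle_{j,l}^\gamma\,q_k^{j,l}\le Aa_j\quad\text{for all }j,l .$$

This functional is homogeneous and countably subadditive, and $\sum_kq_k\le C\|q\|_\star$.

For $\alpha<2$, Hölder's inequality gives

$$\sum_k(q_k^{j,l})^{\alpha/2}\le(Aa_j)^{\alpha/2}\Big(\sum_k\langle k\rangle_{j,l}^{-1/(2-\alpha)}\Big)^{1-\alpha/2}\le C(Aa_j)^{\alpha/2}(\ell\sqrt j)^{1-\alpha/2},$$

because $1/(2-\alpha)>1$. For $\alpha=2$, the final bound is immediate. Now sum over $j$ and $l$, using the subadditivity of $x^{\alpha/2}$ and

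$$\sum_jj^{1/2-\alpha}e^{-cj/j_*}\le C\big(1+\Psi(D/\ell)\big).$$

The result is

$$\sum_kq_k^{\alpha/2}\le C\,(\ell\|q\|_\star)^{\alpha/2}\,\Phi^\alpha. \tag{16}$$

*Step 2: Convolution.* We claim that

$$\|q*q'\|_\star\le C_1\|q\|_\star\|q'\|_\star. \tag{17}$$

Consider two pieces with indices $(j_1,l_1)$ and $(j_2,l_2)$, ordered so that $j_1\le j_2$. Assign their convolution to the index $(j,l_2)$, where $j=j_1+j_2$. Since $|\tau_{l_1}-\tau_{l_2}|\le C\ell$,

$$\langle k_1+k_2\rangle_{j,l_2}\le\langle k_1\rangle_{j_1,l_1}\langle k_2\rangle_{j_2,l_2}\big(1+Cj_1/\sqrt j\big).$$

Since $\kappa\le1$ and $\varepsilon/j_*\le1$, we also have $a_{j_1}a_{j_2}\le Cj_1^{-3/2}a_j$. The claim follows from $\gamma<1$ and

$$\sum_{j_1\le j/2}j_1^{-3/2}\big(1+Cj_1/\sqrt j\big)\le C .$$

*Step 3: The response without fading.* From here on, $q_k=\|r_k\|^2$. The Cauchy–Schwarz inequality gives

$$q_k\le\Big(\sum_{j,l}e^{-\varepsilon j/j_*}\langle k\rangle_{j,l}^{\gamma-2}\Big)\Big(\sum_{j,l}e^{\varepsilon j/j_*}\langle k\rangle_{j,l}^{2-\gamma}\|r_k^{j,l}\|^2\Big).$$

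We have $\langle k\rangle_{j,l}\ge c\,(1+|k-j\tau_l|/\Lambda)/\sqrt{1+j/j_*}$. The first factor is therefore at most

$$C\sum_{j,l}\big(1+|k-j\tau_l|/\Lambda\big)^{\gamma-2}\le C,$$

because $2-\gamma>1$ and $\tau_l\ge c\Lambda$. Lemma 3 then gives $\|q\|_\star\le C_2/\ell$.

Let $\nu=\sigma^2\lambda^2/N$ and $c_0=N/(2C_1C_2\lambda^2)$. If $\sigma^2\le c_0\ell$, then (17) shows that

$$\tilde q=\sum_{m\ge1}\nu^{m-1}q^{*m}\qquad\text{satisfies}\qquad\|\tilde q\|_\star\le2C_2/\ell. \tag{18}$$

*Step 4: Fading.* By (14), we can write $\mathbf e_k=\mathbf e_k^0-\sum_{i<k}\mathcal R_{k,i}\xi_i$, where

$$\mathbf e_k^0=-\sum_{t<k}r_{k-t}\Delta_t(\mathbb E\mathbf g_t+H\mathbf e_t^0),\qquad\mathcal R_{k,i}=r_{k-i}-\sum_{i<t<k}r_{k-t}\Delta_tH\mathcal R_{t,i}.$$

Both depend only on the gains before round $k$. The summands are thus martingale differences, and $\mathbb E\|\Delta_t\mathbf x\|^2=\sigma^2\|\mathbf x\|^2/N$ for fixed $\mathbf x$.

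For a unit vector $v$, the sequence $m_t=\mathbb E\|\mathcal R_{i+t,i}v\|^2$ consequently obeys $m\le q+\nu\,q*m$. Since $q_t=0$ for $t\le0$, induction on $t$ gives $m\le\tilde q$. Hence $\mathbb E\|\mathcal R_{k,i}\|^2\le d\,\tilde q_{k-i}$. The same argument gives

$$\mathbb E\|\mathbf e_k^0\|^2\le\frac{\sigma^2}N\sum_{t<k}\tilde q_{k-t}\|\mathbb E\mathbf g_t\|^2 .$$

By Lemma 2 and (18), $\limsup_k\mathbb E\|\mathbf e_k^0\|^2\le C/\ell\le C\Phi^2$.

Finally, apply (15) conditionally on the gains, then Jensen's inequality, and then (16) and (18):

$$\mathbb E\Big\|\sum_i\mathcal R_{k,i}\xi_i\Big\|^p\le C\,\mathbb E\Big(\sum_i\|\mathcal R_{k,i}\|^\alpha\Big)^{p/\alpha}\le C\Big(\sum_t\tilde q_t^{\alpha/2}\Big)^{p/\alpha}\le C\Phi^p .$$

The triangle inequality completes the proof. ∎

### D. Proof of Theorem 3

Conditioning (14) on the whole interference sequence removes the fading terms. Jensen's inequality and (15) then give

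$$\liminf_k\bar{\mathcal E}_k^{\,\alpha}\ge c\,\Sigma,\qquad\Sigma=\sum_k\|J^*r_k\|^\alpha .$$

We must show that $\Sigma\ge c\Phi^\alpha$, so we may assume $\Sigma<\infty$. Then $J^*G$ is analytic on $|z|>1$. By the identity theorem, the formulas of Lemma 1 for $J^*G$ hold there wherever the inverses exist. Definition 2 implies

$$\sum_tt|\beta_t|\le2W,\qquad\sum_tt^2|\beta_t|\le4W^2 .$$

*Step 1: The baseline.* Take $z=e^u$ with $u=1/(4\ell)$. Then $0<s\le1$ and $|\phi-1|\le2Wu\le\frac12$. Moreover, $0<\zeta\le1$. This is clear for a nonnegative filter, and otherwise it follows from $e^{-Du}(1+2Wu)\le1$. In particular $\|\zeta PHR\|<1$.

For a unit vector $v$, let $\mathbf x$ solve $(sI+H-\zeta PH)\mathbf x=Jv$. Applying $J^*$ gives $v=J^*(sI+H)\mathbf x$, so $\|\mathbf x\|\ge1/(1+\lambda)$.

The matrix $Q=sI+(1-\zeta)H$ is positive definite with condition number at most $\lambda/\mu$. Also, $Q\mathbf x=J(v-\zeta J^*H\mathbf x)$ lies in the range of $J$. Hence $\langle\mathbf x,Q\mathbf x\rangle\le\|J^*\mathbf x\|\,\|Q\mathbf x\|$, which gives $\|J^*\mathbf x\|\ge(\mu/\lambda)\|\mathbf x\|$.

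Now $z^DJ^*G(z)v=\phi\,J^*\mathbf x$, and $r_k=0$ for $k\le D$. By Hölder's inequality,

$$c\le\sum_{t\ge1}e^{-tu}\|J^*r_{D+t}\|\le C\ell^{1-1/\alpha}\,\Sigma^{1/\alpha}.$$

Thus

$$\Sigma\ge c\,\ell^{1-\alpha}. \tag{19}$$

This proves the theorem for $\alpha>3/2$. For $\alpha\le3/2$, let $m_*=\lfloor\delta\kappa D/\ell\rfloor$, with a small constant $\delta$ chosen below. If $m_*=0$, then $\Psi(x)\le1+x^\alpha$ gives $\kappa^\alpha\Psi(D/\ell)\le C$, and (19) suffices again.

So assume $m_*\ge1$. Then the Hessians are not all equal, and $\ell\le\delta D$. For small $\delta$, the spectrum of $T$ lies in $[D/2,2D]$.

*Step 2: Resonances.* In this step the constants $c,C$ do not depend on $\delta$. Choose a unit vector $v$ with $\mathbf a=PH^{-1}Jv\ne0$, and a real unit eigenvector $\mathbf y$ of $B$ with $\langle\mathbf a,\mathbf y\rangle\ne0$. Both choices depend only on the Hessians. Write $T\mathbf y=\tau\mathbf y$.

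For $z=e^u$ with $\operatorname{Re}u\ge0$ and $\ell|u|\le c$, Taylor's formula gives

$$\phi=1-u\sum_tt\beta_t+O(W^2|u|^2),\qquad(I-sPR)|_{\mathcal V}=I-uB/\eta+O(\ell^2|u|^2).$$

Since $|e^{-Du}|\le1$, it follows that

$$\|Y-e^{-uT}\|\le C\ell^2|u|^2. \tag{20}$$

For $1\le m\le m_*$ and a large constant $A$, define

$$\theta_m=A\Big(\frac{m\ell}D\Big)^2,\qquad I_m=\Big[\frac{2\pi m}\tau,\ \frac{2\pi m}\tau+\frac{\theta_m}D\Big].$$

Take $u=\theta_m/D+\mathrm i\omega$ with $\omega\in I_m$. We fix $A$ first and then choose $\delta$ small, with $A\delta^2\le1$. Then $\theta_m\le1$, the $I_m$ are disjoint subintervals of $(0,\pi)$, and

$$\pi m/D\le|u|\le15m/D,\qquad\ell|u|\le15\delta .$$

The constant $A$ is chosen so that the right side of (20) is at most $\theta_m/12$.

We have $\|e^{-uT}\|\le e^{-\theta_m/2}\le1-\theta_m/3$ and $|1-e^{-u\tau}|\le2\sqrt2\,\theta_m$. So $X=I-Y$ satisfies

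$$\operatorname{Re}\langle X\mathbf x,\mathbf x\rangle\ge\frac{\theta_m}4\|\mathbf x\|^2\ \text{ for all }\mathbf x,\qquad\|X^{-1}\|\le\frac4{\theta_m},\qquad\|X^*\mathbf y\|\le3\theta_m .$$

For $\mathbf x=X^{-1}\mathbf a$, the last inequality gives $|\langle\mathbf a,\mathbf y\rangle|\le3\theta_m\|\mathbf x\|$. The first then gives

$$|\langle X^{-1}\mathbf a,\mathbf a\rangle|\ge\frac{|\langle\mathbf a,\mathbf y\rangle|^2}{36\,\theta_m}. \tag{21}$$

Let $[\cdot,\cdot]$ be the complex bilinear extension of the real inner product, and put $\mathbf a(s)=PRJv=\mathbf a+O(\delta)$. Since $R$ is symmetric for this form, (4) gives

$$\Gamma(z):=v^{\mathsf T}J^*G(z)v=\zeta\,v^{\mathsf T}J^*RJv-s\zeta^2\,\big[X^{-1}\mathbf a(s),\mathbf a(s)\big].$$

By (21) and the bound on $X^{-1}$, the bracket has modulus at least $(c-C\delta)/\theta_m$. In addition, $|\zeta|\ge c$ and $|s|\ge|u|/(2\eta)\ge\kappa m\ell/D$. For small $\delta$, the second term thus has modulus at least $c\kappa D/(m\ell)$, which is at least $c/\delta$. The first term has modulus at most $C$. Fixing $\delta$ small enough, we conclude that

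$$\mathcal M(\omega):=\sup_{\varrho>1}|\Gamma(\varrho e^{\mathrm i\omega})|\ge\frac{c\,\kappa D}{m\ell}\qquad\text{for }\omega\in I_m,\ 1\le m\le m_*. \tag{22}$$

*Step 3: Summing the resonances.* The map from the coefficient sequence of $\Gamma$ to $\mathcal M$ is sublinear. It is bounded from summable sequences to $L^\infty$. By the Hardy–Littlewood radial maximal theorem [18, Ch. 1], it is also bounded from square-summable sequences to $L^2$.

The off-diagonal Marcinkiewicz theorem [19, Thm. 1.4.19] therefore makes it bounded from $\alpha$-summable sequences to the Lorentz space $L^{\alpha/(\alpha-1),\,\alpha}$, for $1<\alpha<2$. In terms of the decreasing rearrangement $\mathcal M^\downarrow$, this says

$$\int_0^{2\pi}\mathcal M^\downarrow(t)^\alpha\,t^{\alpha-2}\,dt\le C\,\Sigma .$$

Let $t_0=0$ and $t_m=\sum_{i\le m}|I_i|\asymp m^3\ell^2/D^3$. By (22), $\mathcal M^\downarrow(t)\ge c\kappa D/(m\ell)$ for $t<t_m$. Integrating over each interval $(t_{m-1},t_m)$ gives

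$$\Sigma\ge c\sum_{m=1}^{m_*}\Big(\frac{\kappa D}{m\ell}\Big)^\alpha t_m^{\alpha-2}\,|I_m|\ge c\,\ell^{1-\alpha}\kappa^\alpha\Big(\frac D\ell\Big)^{3-2\alpha}\sum_{m=1}^{m_*}m^{2\alpha-4}. \tag{23}$$

If $\alpha<3/2$, the term $m=1$ gives $\Sigma\ge c\,\ell^{1-\alpha}\kappa^\alpha\Psi(D/\ell)$.

If $\alpha=3/2$, the last sum is at least $\log(\delta\kappa D/\ell)$. Since $D\ge\ell$ and $\kappa^{3/2}\log(1/(\delta\kappa))\le C$, (23) gives

$$\Sigma\ge c\,\ell^{1-\alpha}\big(\kappa^\alpha\Psi(D/\ell)-C\big).$$

In both cases, adding a sufficiently large multiple of (19) yields $\Sigma\ge c\Phi^\alpha$. ∎
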